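# Hard MAP Queries in Random Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The (partial) MAP problem is NP-hard in trees with a bounded number of states per variable, but the known reductions design the probability tables. In applications the tables are given first and the queries come later. This paper asks whether a *typical* network has any hard query, and shows that the answer depends on the graph in a way that treewidth does not capture. We exhibit trees with at most 18 states per variable on which MAP is NP-hard for almost all tables: if the tables are drawn uniformly at random, then with high probability every partition instance of polynomially related size can be encoded in the query alone. The same holds for every network in a ball of constant radius. For hidden Markov structures with independent random tables, and for all networks made of slices of bounded size, we prove that with high probability de Campos's Pareto-set algorithm answers *every* query exactly in quasi-polynomial time. This last result needs randomness, since MAP is NP-hard for one fixed hidden Markov model with strictly positive tables.

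## 1. Introduction

The MAP problem in a Bayesian network (BN) asks for the most probable joint state of some variables, given evidence on others, with the remaining variables summed out. Park and Darwiche [2] proved it NP-hard in polytrees. De Campos [1] extended this to binary polytrees and to trees of bounded cardinality shaped like a hidden Markov model (HMM). He also gave an exact algorithm that propagates Pareto sets, and a fully polynomial time approximation scheme (FPTAS) for bounded treewidth and cardinality. Later developments appear in [3, 4].

The bounded-cardinality reductions of [1] store a partition instance in long expansions of the probability values, while the exact algorithm is often fast on random networks. One may therefore suspect that hardness requires contrived numbers. A network, however, is built once and then queried many times. We ask: *once the tables have been drawn at random, are all queries easy?*

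We prove that they are not, even in trees. On a suitable tree, almost every choice of tables gives a network that can be programmed through its evidence to solve the partition problem. We then prove that this does not happen in a random HMM structure. There, the algorithm of [1] keeps only $\exp(O(\log^3 N))$ vectors on $N$ time steps, simultaneously for all queries.

The closest earlier hardness result that we know is by Brejová, Brown and Vinař [5]. They construct one HMM for which the most probable annotation of a sequence is NP-hard to find. The instance is then in the evidence, but the model is specially designed. Our main reduction has no control over any table.

On the algorithmic side, smoothed analysis gives polynomial bounds on the expected size of Pareto sets when the objectives are linear in the random coefficients [6, 7, 8]. In those results the combinatorial instance is fixed before the noise. Here the objectives are sums of products of the random numbers, and the query is selected afterwards among exponentially many.

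## 2. Background

A BN consists of a directed acyclic graph on discrete variables and, for each variable, a *table* of conditional probabilities, with one row per joint state of its parents. Every variable has at least two states. Logarithms and entropies are natural.

**Definition 1** *A* query *declares each variable to be a MAP variable, to be observed in a specified state, or to be hidden. A* solution *is a joint state $\mathbf x$ of the MAP variables that maximizes $p(\mathbf x,\mathbf e)$, where $\mathbf e$ denotes the observations.*

A table is *uniformly random* if its rows are independent and uniform on the probability simplex. The tables of a network are *$\varphi$-random* if they are independent and each has density at most $\varphi$ with respect to this distribution. Thus $\varphi=1$ means independent, uniformly random tables. For tables of bounded size, mixing arbitrary tables with uniformly random ones in a fixed proportion gives a constant $\varphi$.

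A vector *dominates* a different vector if it is at least as large in every coordinate. The algorithm of [1] works from the leaves of a tree decomposition to its root. At each separator, every joint state of the MAP variables already eliminated gives a vector indexed by the states of the separator. The algorithm keeps the non-dominated vectors, which form the *Pareto set*. For bounded treewidth and cardinality, its running time is polynomial in the sizes of the network and of the largest Pareto set.

The NP-complete *partition* problem asks, for positive integers $a_1,\dots,a_n$ with $n\ge2$, whether $\mathbf a\cdot\mathbf x=0$ for some $\mathbf x\in\{-1,1\}^n$.

Both of our reductions hide signed matrices inside positive ones, a device due to Turakainen [9]. Let $\mathbf 1$ be the all-ones column of length $m$. Let $R=[\,I_{m-1}\mid-\mathbf 1_{m-1}\,]$, and let $L$ consist of the first $m-1$ columns of $I_m-\mathbf 1\mathbf 1^{\top}/m$. Then

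$$R\mathbf 1=0,\qquad \mathbf 1^{\top}L=0,\qquad RL=I_{m-1}.\tag{1}$$

## 3. Complexity results

We show that the query alone can carry an NP-hard problem in each of the following:

- A fixed family of trees with uniformly random tables.
- The same trees with any tables in a ball of constant radius.
- One HMM with strictly positive tables that do not vary in time.

The tree $\mathcal T_k$ has a spine $S_0\to W_1\to S_1\to\dots\to W_k\to S_k$. Each $S_i$ is ternary. Each $W_i$ has a further child $X_i$ with states $\pm1$. The 18 states of $W_i$ are the triples $w=(w_1,w_2,w_3)\in\{1,2,3\}\times\{\pm1\}\times\{1,2,3\}$. Finally, $k^5$ *legs* hang from each $W_i$, and each leg is a path of $2k^3$ binary variables (Figure 1). The tree has $\Theta(k^9)$ nodes.

```
                      X_i
                       ^
                       |
  ... -> S_{i-1} ---> W_i ---> S_i -> ...
                       |
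                       +--> Z_1 -> Z_2 -> ... -> Z_{2k^3}    (k^5 legs)
```

Figure 1: One segment of $\mathcal T_k$.

Put $\eta=6^{-4}$. We call $W_i$ *programmable* if the tables of $W_i$, $X_i$ and $S_i$ are entrywise within $\eta$ of

$$p(w\mid s)=\tfrac16[w_1=s],\qquad p(x\mid w)=[x=w_2],\qquad p(s'\mid w)=[s'=w_3].\tag{2}$$

Let $T_i$ be the $3\times3$ stochastic matrix $p(S_i\mid S_{i-1})$.

For a leg of $W_i$, write $g(w)=p(Z_1=1\mid w)$. The likelihood of an observation $Z_h=c$, as a function of $w$, is proportional to $1+\kappa g(w)$, where

$$\kappa=\frac{p(Z_h=c\mid Z_1=1)}{p(Z_h=c\mid Z_1=0)}-1.$$

The leg *offers* the pair $(j,w)$ if $g$ is entrywise within $\eta$ of the indicator vector of $w$, and some observation on the leg has $\kappa\in[2^{-j-4},2^{-j}]$.

**Definition 2** *A network on $\mathcal T_k$ is* adequate *if:*

1. *at least $\sqrt k$ of the $W_i$ are programmable;*
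2. *$|\det T_i|\ge2^{-k}$ whenever $W_i$ is not programmable;*
3. *for every $i$, every $w$ and every integer $j$ with $8\le j\le k^3$, at least $k^4$ legs of $W_i$ offer $(j,w)$.*

**Theorem 3** *There is a polynomial-time algorithm with the following property for all large $k$. Given an adequate network on $\mathcal T_k$ with rational tables, and a partition instance with $n\le\sqrt k$ and $A=\sum_h a_h\le2^{\sqrt k}$, it outputs a query with $n$ binary MAP variables and evidence of positive probability. If the instance has a partition, then every solution $\mathbf x$ of the query satisfies $\mathbf a\cdot\mathbf x=0$.*

**Proof** We first allow ourselves to attach a likelihood vector $\lambda\in\mathbb R_{>0}^{18}$ to a node $W_i$, which is Pearl's virtual evidence [10]. At the end we replace it with ordinary observations.

Summing out $W_i$ leaves the array

$$\Phi_i(\lambda)(s,x,s')=\sum_w p(w\mid s)\,\lambda(w)\,p(x\mid w)\,p(s'\mid w),$$

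which is linear in $\lambda$. For the tables (2), $6\Phi_i$ is the identity of $\mathbb R^{18}$. If $W_i$ is programmable, each coefficient of $\Phi_i$ moves by at most $3\eta$. In the operator norm for $\ell_\infty$, this gives

$$\|6\Phi_i-I\|\le 6\cdot18\cdot3\eta=\tfrac14,\qquad\text{and hence}\qquad\|(6\Phi_i)^{-1}-I\|\le\tfrac13.$$

So every array with entries in $[3/4,5/4]$ equals $6\Phi_i(\lambda)$ for some $\lambda\in[1/3,5/3]^{18}$.

Let $i_1<\dots<i_n$ index the first $n$ programmable nodes, and take $X_{i_1},\dots,X_{i_n}$ as the MAP variables. We view the array installed at $W_{i_h}$ as two $3\times3$ matrices $M_h(1)$ and $M_h(-1)$. Let $G_h$ be the product of the $T_i$ with $i_h<i<i_{h+1}$, where an empty product is the identity. Each $G_h$ is stochastic and has $|\det G_h|\ge2^{-k^2}$, so the entries of $G_h^{-1}$ are at most $2^{k^2}$ in absolute value. If the row vector $\alpha$ is the prior marginal of $S_{i_1-1}$, the weight of $\mathbf x$ is proportional to

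$$F(\mathbf x)=\alpha M_1(x_1)G_1M_2(x_2)\cdots G_{n-1}M_n(x_n)\mathbf 1 .$$

Following [1], we encode the integers by exponentials. Put $D_h(x)=\operatorname{diag}(e^{xa_h/A},e^{-xa_h/A})$ and $\varepsilon=2^{-k^2-5}$. With $L$ and $R$ as in (1) for $m=3$, choose

$$\begin{aligned}
M_1(x)&=\mathbf 1\mathbf 1^{\top}-\varepsilon\,\mathbf 1\,(1,1)\,D_1(x)R,\\
M_h(x)&=\mathbf 1\mathbf 1^{\top}+\varepsilon\,G_{h-1}^{-1}L\,D_h(x)R\qquad(1<h<n),\\
M_n(x)&=\mathbf 1\mathbf 1^{\top}+\varepsilon\,G_{n-1}^{-1}L\,D_n(x)\,(1,1)^{\top}\mathbf 1^{\top}.
\end{aligned}$$

The matrices that multiply $\varepsilon$ have entries of absolute value at most $8\cdot2^{k^2}$. All entries of the $M_h$ therefore lie in $[3/4,5/4]$, and suitable vectors $\lambda_1,\dots,\lambda_n$ exist.

Expand $F$ by choosing one of the two summands from each $M_h$. A first summand followed by a second produces the factor $\mathbf 1^{\top}G_hG_h^{-1}L=0$. A second summand followed by a first produces $RG_h\mathbf 1=R\mathbf 1=0$. Only two terms survive. Since $\mathbf 1^{\top}G_h\mathbf 1=3$ and $RG_hG_h^{-1}L=I$, we obtain

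$$F(\mathbf x)=3^n-6\,\varepsilon^n\cosh(\mathbf a\cdot\mathbf x/A).\tag{3}$$

If $\mathbf a\cdot\mathbf x\ne0$, the hyperbolic cosine is at least $1+1/(2A^2)$. A partition thus beats every non-partition by a factor of at least

$$1+\varepsilon^n3^{-n}A^{-2}\ge1+2^{-O(k^{5/2})}.\tag{4}$$

By Lemma 14 (see the appendix), we can find observations on the legs of $W_{i_h}$ whose likelihood is a positive multiple of $\lambda_h$, up to a factor $\exp(\pm2^{10-k^3})$ in each coordinate. The probability $p(\mathbf x,\mathbf e)$ is multilinear in these $n$ likelihoods, with non-negative coefficients. It is therefore a fixed positive multiple of $F(\mathbf x)$, up to a factor $\exp(\pm n2^{10-k^3})$. For large $k$ this error is negligible compared with the gap (4). The vectors $\lambda_h$ are needed only to $O(k^3)$ bits, so the construction takes polynomial time. $\square$

The *reference network* on $\mathcal T_k$ has a uniform prior on $S_0$ and the tables (2) in every segment. The legs of each $W_i$ are divided as evenly as possible among the 18 states $w$. A leg assigned to $w$ has $g$ equal to the indicator of $w$, and each later node of the leg copies its parent with probability $3/4$. All entries are multiples of $1/12$.

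**Theorem 4** *(a) For large $k$, every network whose entries are within $\eta$ of the reference network is adequate.*

*(b) Let the tables on $\mathcal T_k$ be independent and uniformly random. With probability $1-o(1)$, the network is adequate, and so is every network whose entries are within $k^{-20}$ of it.*

**Proof** On a leg, put

$$\Delta_h=p(Z_h=1\mid Z_1=1)-p(Z_h=1\mid Z_1=0).$$

Then $\Delta_1=1$ and $\Delta_h=d_h\Delta_{h-1}$, where $d_h=p(Z_h=1\mid Z_{h-1}=1)-p(Z_h=1\mid Z_{h-1}=0)$.

(a) All $W_i$ are programmable, so only condition 3 needs checking. Every $d_h$ lies in $[0.49,0.51]$. Hence there is a first $h$ with $\Delta_h\le2^{-j}/5$, and it has $\Delta_h\ge0.098\cdot2^{-j}$. Since $p(Z_h=1\mid Z_1=0)\in[0.24,1]$, the observation $Z_h=1$ has $\kappa\in[2^{-j-4},2^{-j}]$. Each $w$ has at least $\lfloor k^5/18\rfloor\ge k^4$ legs.

(b) The three tables of a segment are within $\eta/2$ of (2) with a probability that is positive and independent of $k$. Segments are independent, so with probability $1-o(1)$ this happens at least $\sqrt k$ times.

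The determinant of $T_i$ is a polynomial of degree at most 6 in the tables. It is not identically zero, because some tables give $T_i=I$. For a fixed non-zero polynomial $f$ of degree at most $d$ on a fixed convex body, a uniform point satisfies $|f|\le t$ with probability $O(t^{1/d})$ [11]. Thus all $|\det T_i|$ exceed $k^{-12}$ with probability $1-O(1/k)$.

Now fix a leg and a pair $(j,w)$. The vector $g$ is within $\eta/2$ of the indicator of $w$ with constant probability, independently of the rest of the leg. The numbers $|d_h|$ are independent, with density $2(1-t)$ on $[0,1]$ and mean $1/3$. By Markov's inequality, with probability at least $1/2$ the leg has a first index $h$ with $|\Delta_h|\le2^{-j-2}$. For every $t\in(0,1]$,

$$\Pr\big(|d_h|\ge t/2\ \big|\ |d_h|\le t\big)=\frac{1-3t/4}{2-t}\ge\frac14 .$$

Condition on this first index and on the earlier tables of the leg. We find that $|\Delta_h|\in[2^{-j-3},2^{-j-2}]$ with overall probability at least $1/8$.

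Choose $c$ with $p(Z_h=c\mid Z_1=0)+p(Z_h=c\mid Z_1=1)\ge1$. Both terms are then at least $0.49$. Exchanging the rows of the table of $Z_2$ exchanges the two terms and preserves $h$, $c$ and the distribution of the leg. So the second term is the larger with conditional probability $1/2$, in which case

$$\kappa\in[2^{-j-3},\,0.52\cdot2^{-j}].\tag{5}$$

All these events together have a probability bounded below by an absolute constant. Chernoff's bound and a union bound over $(i,j,w)$ give condition 3, with the margins $\eta/2$ and (5).

Finally, with probability $1-o(1)$ all the $O(k^9)$ numbers $|d_h|$ exceed $k^{-12}$. Changing the entries by at most $k^{-20}$ then changes each $\kappa$ in (5) by a factor $1+o(1)$, and each $\det T_i$ by $O(k^{-20})$. The margins absorb these changes. $\square$

**Corollary 5** *Draw independent, uniformly random tables on $\mathcal T_k$, and round them within $k^{-20}$ to tables with polynomially many bits ($O(\log k)$ bits per entry suffice). Suppose that a polynomial-time algorithm solves all queries on the resulting network with probability bounded away from zero. Then $\mathrm{NP}=\mathrm{RP}$. If the algorithm may use the polynomial-size output of an arbitrarily expensive preprocessing of the network, then $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

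**Proof** Given a partition instance, draw a network with $k$ polynomially large, build the query of Theorem 3, and check whether the returned $\mathbf x$ is a partition. By Theorem 4(b), this succeeds with constant probability on positive instances. It never accepts a negative one. For the second claim, use as advice one adequate network on which the algorithm succeeds, together with its preprocessing. $\square$

Theorem 4(a) shows that any noise of magnitude at most $\eta$ leaves the problem hard, whether the noise is independent, tied across tables or adversarial. The reference network also excludes, unless $\mathrm P=\mathrm{NP}$, the pseudo-polynomial algorithm proposed as future work in [1].

The last result of this section is a strictly positive counterpart of the theorem of [5]. It shows that decay of correlations alone cannot give the bound of Section 4.

**Theorem 6** *There is one time-homogeneous HMM, with strictly positive rational tables, for which MAP is NP-hard when the input consists only of the query.*

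**Proof** Start from the row vector $(1,\sigma,c,s)=(1,0,0,0)$. Let the symbols $+$ and $-$ send it to $(1,\pm1,0,s+c)$, and let a bit $\beta$ send it to $(1,\sigma,2c+\beta\sigma,s)$. These maps are linear. After the word $x_1\operatorname{bin}(a_1)\cdots x_n\operatorname{bin}(a_n)$ we have $s+c=\mathbf a\cdot\mathbf x$. Taking tensor squares gives $16\times16$ matrices $B(y)$, a row $f$ and a column $g$ such that $f\big(\prod_tB(y_t)\big)g=(\mathbf a\cdot\mathbf x)^2$ for this word.

Use (1) with $m=17$, and put $J=\mathbf 1\mathbf 1^{\top}/17$. Define $C(y)=LB(y)R$ for the four symbols above, and add three symbols with

$$C(\vdash)=\mathbf 1fR,\qquad C(\dashv)=-Lg\mathbf 1^{\top},\qquad C(\#)=Lg\mathbf 1^{\top}.$$

The sum $\bar C$ of the seven matrices satisfies $\bar C\mathbf 1=0$. Let $\mu(\pm)=1/4$, and let $\mu=1/10$ on the other five symbols.

A hidden state is a pair $(h,y)$, with $1\le h\le17$ and $y$ a symbol. The transition from $(h,\cdot)$ to $(h',y)$ has as its probability the $(h,h')$ entry of

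$$\mu(y)J+\varepsilon\big(2C(y)-\mu(y)\bar C\big).$$

For a small rational constant $\varepsilon>0$, these numbers form a strictly positive table. The first state is drawn by a transition from $h=1$. The output is $y$ with probability $1/2$, and otherwise it is a fresh sample from $\mu$. An output word $y_1\cdots y_N$ then has as its probability the first entry of $\prod_t\big(\mu(y_t)J+\varepsilon C(y_t)\big)\mathbf 1$.

Consider the output pattern $\vdash x_1\operatorname{bin}(a_1)\cdots x_n\operatorname{bin}(a_n)\dashv$, where the $x_h$ are MAP variables and all other outputs are observed. For small $\varepsilon$, the matrices of $+$ and $-$ exceed the other five entrywise, so a solution uses only signs. Mixed terms vanish by (1), and the probability is $\prod_t\mu(y_t)-17\varepsilon^N(\mathbf a\cdot\mathbf x)^2$. The first term does not depend on the signs, so a solution minimizes $|\mathbf a\cdot\mathbf x|$. $\square$

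## 4. Pareto sets for all queries at once

In Theorem 3, each MAP variable has a large private supply of evidence with which to adjust it. Along a chain the supply is limited: only $O(s)$ observations lie within distance $s$ of a given variable. We now turn this limitation into a bound on Pareto sets.

**Definition 7** *A network is* $q$-sliced *if its variables are partitioned into slices $V_1,\dots,V_N$, each with at most $q$ joint states, and the parents of every variable lie in its own slice or in the preceding one.*

This includes the HMM structure used for hardness in [1, Theorem 10], and dynamic BNs with slices of bounded size. We run the algorithm of [1] from left to right on the bags $V_t\cup V_{t+1}$.

**Theorem 8** *Fix $q$ and $\varphi$. For a $q$-sliced network with $N$ slices and $\varphi$-random tables, the following holds with probability at least $1-1/N$. For every query, every Pareto set has at most $\exp(O(\log^3N))$ vectors. Hence the algorithm of [1] solves every query exactly in $\exp(O(\log^3N))$ arithmetic operations.*

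Constants in this section depend only on $q$ and $\varphi$. We may assume that $N$ is large and, as holds almost surely, that all table entries are positive.

A *symbol* gives each variable of a slice either a state or the mark $*$, meaning hidden. A slice has at most $q^2$ symbols, and a query can treat it in at most $q^2$ ways. A *word* $y$ has one symbol per slice, and $P(y)>0$ is the probability of the corresponding partial assignment. Words given on an interval of slices are padded with $*$. We identify a query with the set $Q$ of words over which it maximizes, which is a product set over the slices. Its near-optimal words are

$$G_Q(\epsilon)=\Big\{y\in Q:\ P(y)\ge e^{-\epsilon}\max_{y'\in Q}P(y')\Big\}.$$

Randomness is used only to establish Lemmas 9 and 11. The first is a standard mixing estimate.

**Lemma 9** *There is a constant $c>0$ with the following property. Put $\delta_s=e^{-cs}$ and $s_0=\lceil C_0\log N\rceil$, where $C_0$ is any sufficiently large constant. With probability at least $1-1/(2N)$, any two words $awb$ and $a'wb'$ that share a block $w$ on the same $s\ge s_0$ consecutive slices satisfy*

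$$P(awb)\,P(a'wb')\le e^{\delta_s}\,P(awb')\,P(a'wb).\tag{6}$$

**Proof** For a positive matrix $M$, let $\operatorname{diam}M=\max\log\frac{M_{ij}M_{i'j'}}{M_{ij'}M_{i'j}}$. Multiplying by a positive matrix on either side does not increase this quantity. Birkhoff's theorem [12] gives

$$\operatorname{diam}(MM')\le\tanh\!\big(\tfrac14\operatorname{diam}M'\big)\operatorname{diam}M .$$

The slices form a Markov chain whose transition matrices are independent. For a small constant $\gamma>0$, each of them has all entries at least $\gamma$ with probability at least $1/2$. All its submatrices then have diameter at most $2\log(1/\gamma)$. By Chernoff's bound, with the stated probability every interval of $s\ge s_0$ slices contains at least $s/4$ such transitions.

We have $P(awb)=f_aMg_b$, where $f_a$ and $g_b$ are positive vectors and $M$ is the product of the transitions inside the block, restricted to the states that agree with $w$. The contraction bound gives $\operatorname{diam}M\le e^{-cs}$ for a suitable $c$, and (6) follows. $\square$

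Inequality (6) lets us *splice* near-optimal words. Both $awb'$ and $a'wb$ belong to $Q$ when $awb$ and $a'wb'$ do, so

$$awb\in G_Q(\epsilon),\quad a'wb'\in G_Q(\epsilon')\quad\Longrightarrow\quad awb'\in G_Q(\epsilon+\epsilon'+\delta_s).\tag{7}$$

A *box* of size $d$ consists of $d$ MAP variables and a pair of distinct states for each. A set of words *shatters* the box if all $2^d$ combinations occur in it. The next lemma adapts the isolation arguments of [13, 14, 6] to sums of products of normalized tables.

**Lemma 10** *For a fixed query $Q$ and a fixed box of size $d$, the set $G_Q(\epsilon)$ shatters the box with probability at most $(C_1\epsilon)^d$, where $C_1$ is a constant.*

**Proof** Condition on all tables except those of the $d$ variables in the box. Let $\{a_i,b_i\}$ be the pair of the $i$-th variable. *Shifting* its table by $\tau_i$ means adding $\tau_i$ to the probability of $a_i$ and subtracting it from that of $b_i$, in every row.

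Suppose that the box is shattered under two choices of valid tables that differ by shifts $\tau_1,\dots,\tau_d$. Let $v$ and $v'$ be the optimal values before and after the shift. Before the shift, some word of $G_Q(\epsilon)$ takes $a_i$ whenever $\tau_i\ge0$ and $b_i$ otherwise.

The probability of this word is a sum of products, each containing exactly one entry from each shifted table. That entry rises from $\theta-|\tau_i|$ to some $\theta\le1$, and $\theta-|\tau_i|\le\theta e^{-|\tau_i|}$. Hence $v'\ge e^{\|\tau\|_1-\epsilon}v$. By symmetry $v\ge e^{\|\tau\|_1-\epsilon}v'$, and so $\|\tau\|_1\le\epsilon$.

Thus, in each $d$-dimensional affine space of shifts, the event lies in a cube of side $\epsilon$. Each table has bounded dimension and bounded density, so Fubini's theorem gives the claim. $\square$

**Lemma 11** *If $C_0$ is large enough, there is a constant $K$ such that the following holds with probability at least $1-1/(2N)$. For every interval $I$ of $\ell$ slices, every $s$ with $s_0\le s\le\ell$, and every query $Q$ that hides all variables outside $I$,*

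$$|G_Q(4N\delta_s)|\le N^{K\ell/s}.$$

**Proof** Given $I$ and $s$, there are at most $q^{2\ell}$ queries, and each has at most $(q^3N)^d$ boxes of size $d$. By Lemma 10, the probability that one of these boxes is shattered is at most

$$q^{2\ell}\big(4C_1q^3N^2e^{-cs}\big)^d\le q^{2\ell}e^{-csd/2}.$$

Take $d=\lceil K'\ell/s\rceil$ with $K'=2(1+2\log q)/c$. The probability is then at most $e^{-\ell}\le N^{-C_0}$, and there are at most $N^3$ pairs $(I,s)$.

If no box of size $d$ is shattered, then no larger box is. In that case Lemma 15 bounds the number of words by the number of smaller boxes, which is at most $(q^3N)^d\le N^{K\ell/s}$. $\square$

From now on we fix tables for which Lemmas 9 and 11 hold. The rest of the argument is deterministic. We first remove the restriction that the query be confined to $I$.

**Lemma 12** *Let $Q$ be any query, let $s\ge s_0$, and let $I$ be an interval of $\ell\ge2s$ slices. Prescribe the first $s$ and the last $s$ symbols on $I$. The words of $G_Q(2N\delta_s)$ with these symbols have at most $N^{K\ell/s}$ distinct restrictions to $I$.*

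**Proof** Let $w$ and $w'$ be the prescribed blocks. Let $Q'$ be the query that fixes these blocks, agrees with $Q$ between them, and hides everything outside $I$. Take $awmw'b\in G_Q(2N\delta_s)$ and any $wm'w'\in Q'$. Apply (6) at $w$ to replace $a$ by stars, and at $w'$ to replace $b$ by stars. This gives

$$\frac{P(wm'w')}{P(wmw')}\le e^{2\delta_s}\,\frac{P(awm'w'b)}{P(awmw'b)}\le e^{(2N+2)\delta_s}.$$

So $wmw'\in G_{Q'}(3N\delta_s)$, and Lemma 11 applies. $\square$

Lemma 12 requires two end blocks, and a direct recursion on it would square the count at every scale. The following entropy argument avoids this loss. We write $H(B)$ for the entropy of the restriction of a random word to an interval $B$.

**Lemma 13** *Let $r=2^ps_0$ with $p\ge0$ an integer, and let $Y$ have any distribution on $G_Q(\delta_r)$, for any query $Q$. Every interval of $2r$ slices contains an interval $B$ of $r$ slices with $H(B)=O(\log^2N)$.*

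**Proof** Let $B_1,\dots,B_m$, with $m\ge2$, be consecutive intervals of a common length $s\in[s_0,r]$. We claim that

$$\sum_{i=2}^mH(B_{i-1}\cup B_i)\le\sum_{i=1}^mH(B_i)+Km\log N.\tag{8}$$

Let $U=(U_1,\dots,U_m)$ be the Markov chain in which $(U_{i-1},U_i)$ is distributed as $Y$ on $B_{i-1}\cup B_i$. Its entropy is

$$H(U)=\sum_{i=2}^mH(B_{i-1}\cup B_i)-\sum_{i=2}^{m-1}H(B_i).$$

Consider any value of $U$ that has positive probability. For each $i\ge2$, some word of $G_Q(\delta_r)\subseteq G_Q(\delta_s)$ agrees with it on $B_{i-1}\cup B_i$. Splice these $m-1$ words along $B_2,\dots,B_{m-1}$. By (7), the result belongs to $G_Q((2m-3)\delta_s)\subseteq G_Q(2N\delta_s)$, and it extends the given value of $U$.

By Lemma 12, at most $N^{Km}$ values of $U$ are possible once $U_1$ and $U_m$ are known. Thus $H(U)\le H(B_1)+H(B_m)+Km\log N$, which is (8).

Now start with $2^{p+1}-1$ consecutive intervals of length $s_0$ inside the given interval. Suppose that at stage $j<p$ we have $m=2^{p+1-j}-1$ consecutive intervals of length $2^js_0$, whose entropies sum to $E_j$. Split the unions in (8) by the parity of $i$. Each class consists of $2^{p-j}-1$ consecutive intervals of twice the length. Keep the class with the smaller sum. Then $E_{j+1}\le(E_j+Km\log N)/2$, and so

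$$\frac{E_{j+1}}{2^{p-j}}\le\frac{E_j}{2^{p+1-j}}+K\log N.$$

Initially $E_0/2^{p+1}\le2s_0\log q$. At stage $p$ a single interval of length $r$ remains, and its entropy is $E_p\le4s_0\log q+2pK\log N=O(\log^2N)$. $\square$

**Proof of Theorem 8** Fix a query and $t<N$; the final step of the algorithm only keeps a maximum. After slices $1,\dots,t$ have been eliminated, a word $y$ on these slices has the vector $(P(yu))_u$, where $u$ ranges over the states of $V_{t+1}$ that agree with the evidence. Postponing a table that involves only $V_{t+1}$ rescales the coordinates and does not affect dominance. Let $\mathcal F$ be the set of words whose vectors are non-dominated.

Let $r=2^ps_0<t$, and let $\mathcal F_\sigma$ consist of the words of $\mathcal F$ that end in a given suffix $\sigma$ of length $r$. Let $Q_\sigma$ be the query on slices $1,\dots,t$ with this suffix fixed and all later slices hidden. For $y,y'\in Q_\sigma$ and every $u$, inequality (6) gives

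$$\frac{P(y'u)}{P(yu)}\ge e^{-\delta_r}\frac{P(y')}{P(y)} .$$

If $P(y')>e^{\delta_r}P(y)$, the vector of $y$ is therefore dominated. Hence $\mathcal F_\sigma\subseteq G_{Q_\sigma}(\delta_r)$.

We now count the suffixes of length $\min(2r,t)$ in $\mathcal F_\sigma$. If $t\le4r$, Lemma 11 bounds their number by $N^{4K}$. Otherwise choose one word of $\mathcal F_\sigma$ for each such suffix, and let $Y$ be uniform on the chosen words. Lemma 13 gives an interval $B\subseteq(t-4r,t-2r]$ of length $r$ with $H(B)=O(\log^2N)$. Apply Lemma 12, with $s=r$, to the interval from the start of $B$ to $t$. Its last block is the constant $\sigma$. The logarithm of the number of suffixes is the entropy of the last $2r$ symbols of $Y$, and so it is at most

$$H(B)+4K\log N=O(\log^2N).$$

There are at most $q^{2s_0}=N^{O(1)}$ suffixes of length $\min(s_0,t)$. Each of the at most $\log_2N$ doublings multiplies their number by $\exp(O(\log^2N))$. Therefore $|\mathcal F|\le\exp(O(\log^3N))$. The events of Lemmas 9 and 11 do not depend on the query, so the bound holds for all queries together. $\square$

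## 5. Final remarks

The trees of Section 3 and the HMM structure both have treewidth one and bounded cardinality, and MAP is NP-hard on both. With independent, uniformly random tables they behave differently. Almost every network on $\mathcal T_k$ can be made to solve the partition problem by its evidence, while almost every HMM structure has only quasi-polynomial queries. Experiments with random queries need not reveal this difference, because the hard evidence in Theorem 3 is computed from the tables.

Both main results are asymptotic, and the constants in Theorem 4(b) are very large. We do not know whether that theorem has an analogue for trees of bounded degree, or whether the bound of Theorem 8 can be made polynomial. Theorem 8 also uses independence between time steps. The case of a single random transition table and a single random emission table, repeated in time, remains open. Theorem 6 shows that a positive answer there would have to allow for exceptional models.

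## Appendix A. Auxiliary lemmas

**Lemma 14** *Let $k$ be large. Given an adequate network, a node $W_i$ and $\lambda\in[1/3,5/3]^{18}$, one can find in polynomial time observations on the legs of $W_i$ whose likelihood is a positive multiple of $\lambda(w)e^{-r(w)}$, where $\|r\|_\infty\le2^{10-k^3}$.*

**Proof** Let $r$ be $\log\lambda$ minus the log-likelihood of the observations made so far, shifted to have mean zero. Put $\rho=\|r\|_2$. Initially $\rho\le\sqrt{18}\log3<5$.

While $\rho\ge2^{10-k^3}$, choose $j$ with $2^{-11}\rho<2^{-j}\le2^{-10}\rho$. Then $8\le j\le k^3$. A vector in $\mathbb R^{18}$ with mean zero and largest coordinate $m$ has squared norm at most $17m^2+(17m)^2$. So we can choose $w$ with $r(w)\ge\rho/18$.

Take an unused leg that offers $(j,w)$ and make the corresponding observation. It has $2^{-15}\rho\le\kappa\le2^{-10}\rho$. Legs are independent given $W_i$, so up to a constant the log-likelihood increases by $u=\log(1+\kappa g)$. With $e_w$ the indicator vector of $w$,

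$$\|u-\kappa e_w\|_2\le\sqrt{18}\,\kappa\,(\eta+\kappa/2)\le\kappa/36.$$

It follows that $r\cdot u\ge\kappa\rho/36$ and $\|u\|_2^2\le2\kappa^2$. Therefore

$$\|r-u\|_2^2\le\rho^2-\frac{\kappa\rho}{18}+2\kappa^2\le\rho^2-\frac{\kappa\rho}{36}\le(1-2^{-21})\rho^2 .$$

Subtracting the mean does not increase the norm. The process thus stops after $O(k^3)$ steps. This is fewer than $k^4$, so an unused leg is always available. Each step contracts $\rho$ by a fixed factor, so it suffices to compute the logarithms to $O(k^3)$ bits. $\square$

The last lemma is the known multivalued form of the Sauer–Shelah–Pajor counting argument; see [15, 16].

**Lemma 15** *A set $\mathcal F$ of joint states of finitely many variables shatters at least $|\mathcal F|$ boxes, counting the empty box.*

**Proof** Use induction on the number of variables; the case of no variables is immediate. Split $\mathcal F$ by the state of the last variable. A box on the other variables that is shattered by $h\ge1$ parts gives $1+\binom h2\ge h$ boxes shattered by $\mathcal F$: the box itself, and one extension for each pair of those parts. These boxes are all distinct, and summing gives the claim. $\square$

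## References

[1] C. P. de Campos. New results for the MAP problem in Bayesian networks. arXiv preprint, July 2010.

[2] J. D. Park, A. Darwiche. Complexity results and approximation strategies for MAP explanations. *J. Artif. Intell. Res.* 21 (2004) 101–133.

[3] D. D. Mauá, C. P. de Campos. Anytime marginal maximum a posteriori inference. *ICML*, 2012. arXiv:1206.6424.

[4] C. P. de Campos. Almost no news on the complexity of MAP in Bayesian networks. *PGM*, PMLR 138 (2020) 149–160.

[5] B. Brejová, D. G. Brown, T. Vinař. The most probable annotation problem in HMMs and its application to bioinformatics. *J. Comput. Syst. Sci.* 73 (2007).

[6] H. Röglin, S.-H. Teng. Smoothed analysis of multiobjective optimization. *FOCS*, 2009.

[7] A. Moitra, R. O'Donnell. Pareto optimal solutions for smoothed analysts. *STOC*, 2011. arXiv:1011.2249.

[8] T. Brunsch, H. Röglin. Improved smoothed analysis of multiobjective optimization. *J. ACM* 62 (2015). arXiv:1111.1546.

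[9] P. Turakainen. Generalized automata and stochastic languages. *Proc. Amer. Math. Soc.* 21 (1969).

[10] J. Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

[11] A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8 (2001).

[12] G. Birkhoff. Extensions of Jentzsch's theorem. *Trans. Amer. Math. Soc.* 85 (1957).

[13] K. Mulmuley, U. V. Vazirani, V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica* 7 (1987).

[14] R. Beier, B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.* 35 (2006).

[15] A. Pajor. *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann, 1985.

[16] B. K. Natarajan. On learning sets and functions. *Machine Learning* 4 (1989).
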